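# Delay Margins of Linear Continuous-time Mean-field Systems with Finitely Many Agents: Convergence and Worst-case Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear mean-field system with input delay and multiplicative noise is an idealization of a population of $N$ agents. This paper compares the delay margin $h_\infty$ of the mean-field system with the delay margin $h_N$ of the population, both taken for mean-square stabilization by arbitrary centralized controllers. We assume that the mean-field system is stabilizable without delay, and we write $n$ for the state dimension of one agent. Two results are obtained: 1) The margins $h_N$ converge to $h_\infty$. If $h_\infty$ is finite, then $-cN^{-1/(n2^{n+2})}\le h_N-h_\infty\le cN^{-1/(2n-1)}$ for large $N$; 2) Explicit examples show that $2n-1$ is optimal for every $n$, and that $n2^{n+2}$ is optimal up to an absolute constant factor for $n\ge5$. In particular, there is a system with eight states per agent which needs at least of the order of $\delta^{-320}$ agents before the mean-field criterion becomes reliable at the delay $h_\infty-\delta$.

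## 1. Introduction

A stabilizable deterministic linear system remains stabilizable under any known input delay. With multiplicative noise this is no longer true, and the supremum of the tolerable delays, called the delay margin, is a basic characteristic of the plant. Zhang-Xu [17] characterized the stabilizability of Itô systems with input delay by a Riccati-type equation. Gershon-Fridman-Shaked [4] gave matrix inequality conditions for predictor feedback, and Tan-Zhang-Wong [12] studied the maximum allowable delay of a single plant.

For mean-field systems without delay, stabilizability was investigated by Huang-Li-Yong [5] and recently by Sun-Yuan-Zuo [11]. The passage from $N$ agents to the limit has also received much attention. Wang-Zhang [14] treated uniform stabilization under multiplicative noise, Huang-Yang [6] obtained an optimality loss of $O(1/N)$ per agent on a finite horizon, and Bayraktar-Jian [2] proved convergence estimates that are uniform in time. These works concern systems without delay and do not describe how the boundary of stabilizability moves with $N$.

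Our starting point is Ma-Qi-Li-Zhang [7], who gave a Riccati criterion for the stabilizability of mean-field systems with input delay. We ask how far such a criterion carries over to the populations that the model represents. In the limit the mean is deterministic, so a delay does not obstruct its stabilization. The average of $N$ agents is random, and a delayed controller cannot correct its latest fluctuations. This changes the stabilization condition by a term of order $1/N$, which suggests that $h_N-h_\infty=O(1/N)$.

The true worst case is much slower, and it is asymmetric. Consider systems that are stabilizable without delay and have a finite margin. First, the mean-field criterion can underestimate the margin by the order $N^{-1/(2n-1)}$, and by no more. Second, for $n\geq5$ it can overestimate the margin by the order $N^{-1/\kappa}$, where the worst $\kappa$ lies between $n2^{n-6}$ and $n2^{n+2}$. We know of no earlier result on either rate, or on the convergence $h_N\to h_\infty$ itself.

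The difficulty is that the matrix inequalities governing stabilizability are degenerate at the margin. The value of a degenerate semidefinite program can jump when its coefficients are perturbed (Sekiguchi-Waki [9]), so even convergence needs proof. We use the facial reduction of Borwein-Wolkowicz [3], with one square root lost per step as in Sturm [10]. Waki-Sebe [13] applied facial reduction to $H_\infty$ control. Our inequalities have total order $3n+m$, where $m$ is the input dimension, and their coefficients move with the delay. The main point of our upper bound is that $n$ square roots suffice. The slow example borrows the idea of nested roots from [10]. There the main point is to realize $n-2$ square roots with one Brownian motion per agent, while using a third of the states a second time to gain the factor $n$.

Section 2 gives a stabilization condition for every population size. Section 3 states the convergence theorem and its optimality. Section 4 describes the extremal systems, and Section 5 concludes. The longer proofs are collected in the Appendix.

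**Notation:** A prime denotes transposition, $|x|_P^2=x'Px$, and $\langle X,Y\rangle=\operatorname{tr}X'Y$. Symmetric matrices are ordered as quadratic forms. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(0,\infty)$. The orthogonal projection onto a subspace $V$ is $\pi_V$, and $\|S\|_V=\|\pi_VS\pi_V\|$, so that $\|\pi_VS\pi_W\|^2\le\|S\|_V\|S\|_W$ for $S\ge0$. We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the system matrices, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2. Finite Population Problem

### 2.1. Problem Statement

Let $h\geq0$ and $v(t)=u(t-h)$. The system of [7] is

$$
dx=(Ax+\bar A\,\mathbb Ex+Bv+\bar B\,\mathbb Ev)\,dt+(Cx+\bar C\,\mathbb Ex+Dv+\bar D\,\mathbb Ev)\,dw, \tag{2.1}
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $w$ is a scalar Brownian motion. The corresponding population of $N\ge2$ agents is

$$
\begin{aligned}
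dx_i={}&(Ax_i+\bar Ax^{(N)}+Bv_i+\bar Bv^{(N)})\,dt\\
&+(Cx_i+\bar Cx^{(N)}+Dv_i+\bar Dv^{(N)})\,dw_i,\qquad 1\le i\le N.
\end{aligned}\tag{2.2}
$$

Here $v_i(t)=u_i(t-h)$, the superscript $(N)$ denotes the average over the agents, and the $w_i$ are independent. We refer to (2.1) as the case $N=\infty$. We put $\hat A=A+\bar A$ and define $\hat B,\hat C,\hat D$ likewise.

Initial states are square-integrable random vectors independent of the noise. Initial inputs on $[-h,0)$ are deterministic and bounded. A control is admissible if it is locally square integrable in mean and progressively measurable for the filtration $\mathcal F_t$ generated by all initial states and all Brownian motions. It may therefore be nonlinear, time-varying and centralized.

**Definition 2.1.** The system is *stabilizable at delay $h$* if, for all initial data, some admissible control makes the second moment of the whole state tend to zero. Its *delay margin* $h_N\in[0,\infty]$ is the infimum of the delays at which it is not stabilizable.

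**Assumption 2.1.** System (2.1) is stabilizable at delay $0$.

**Problem 2.1.** Characterize $h_N$ by a condition whose size does not depend on $N$.

**Remark 2.1.** For positive definite cost weights, the criterion of [7] identifies $h_\infty$ with the delay at which their coupled algebraic Riccati equations cease to have a positive definite solution. Our proofs do not use those equations. Random initial states are allowed, as in the proofs of [7]; see [11] for the effect of excluding them.

### 2.2. Stabilization Condition

In this subsection the pairs $(A,B)$ and $(\hat A,\hat B)$ are stabilizable in the deterministic sense. This follows from Assumption 2.1 (Appendix A, Step 2).

An *$h$-trajectory* is a pair $(x,v)\in L^2(0,\infty)$ with $\dot x=Ax+Bv$ and $v=0$ on $[0,h)$. For $P\ge0$, define the matrix $F_h(P)\geq0$ by

$$
\xi'F_h(P)\xi=\inf\Big\{\int_0^\infty|Cx+Dv|_P^2\,dt:\ (x,v)\text{ is an $h$-trajectory},\ x(0)=\xi\Big\}. \tag{2.3}
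$$

Define $\hat F_h$ in the same way from $(\hat A,\hat B,\hat C,\hat D)$. For symmetric $P,Z$, set

$$
\Pi(P,Z)=A'Z+ZA+C'PC,\qquad
M(P,Z)=\begin{pmatrix}\Pi(P,Z)&ZB+C'PD\\ B'Z+D'PC&D'PD\end{pmatrix},
$$

$$
\begin{aligned}
T_h(P,Z)&=Z-P+\int_0^he^{A't}\Pi(P,Z)e^{At}dt\\
&=\int_0^he^{A't}C'PCe^{At}dt+e^{A'h}Ze^{Ah}-P .
\end{aligned}
$$

With $f=Ax+Bv$ and $y=Cx+Dv$, we have

$$
\begin{pmatrix}x\\v\end{pmatrix}'M\begin{pmatrix}x\\v\end{pmatrix}=|y|_P^2+2x'Zf,\qquad
M\begin{pmatrix}x\\v\end{pmatrix}=\begin{pmatrix}C'Py+A'Zx+Zf\\ D'Py+B'Zx\end{pmatrix}. \tag{2.4}
$$

**Lemma 2.2.** *The map $F_h$ is nondecreasing in $P$ and $h$, positively homogeneous and superadditive. Each function $P\mapsto\xi'F_h(P)\xi$ is upper semicontinuous. The matrix $F_0(P)$ is the largest symmetric $Z$ with $M(P,Z)\ge0$, and*

$$
F_h(P)-P=T_h(P,F_0(P)). \tag{2.5}
$$

*Proof.* The first assertions hold because (2.3) is an infimum of positive linear functionals of $P$ over a set that shrinks with $h$. The description of $F_0$ is the dissipation inequality of Willems [15]. Dynamic programming gives $M(P,F_0(P))\ge0$, and integrating (2.4) along $0$-trajectories gives maximality. Splitting (2.3) at time $h$ gives (2.5). ∎

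We call $P$ a *certificate* for a map $G$ if $P\ge0$, $P\ne0$ and $P\le G(P)$.

**Theorem 2.3.** *Let $(A,B)$ and $(\hat A,\hat B)$ be stabilizable, and let $2\le N\le\infty$. The system fails to be stabilizable at delay $h$ if and only if*

$$
G_{N,h}=\Big(1-\frac1N\Big)F_h+\frac1N\hat F_h
$$

*has a certificate. The delays at which it is stabilizable form the interval $[0,h_N)$.*

*Proof.* See Appendix A. ∎

**Remark 2.2.** Theorem 2.3 serves as a tool, and its ingredients are familiar. Testing stochastic stabilizability through a deterministic control problem goes back at least to Willems-Willems [16]. The splitting of a population into its average and the deviations from it is used by Arabneydi-Mahajan [1].

## 3. Large Population Problem

### 3.1. Problem Statement

Consider all systems of state dimension $n$, with any input dimension, that satisfy Assumption 2.1 and have $h_\infty<\infty$.

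**Definition 3.1.** Let $\kappa_n^+$ be the infimum of all $\kappa>0$ such that every such system satisfies $h_N-h_\infty\lesssim N^{-1/\kappa}$ for large $N$. Define $\kappa_n^-$ in the same way with $h_\infty-h_N$.

The exponent $\kappa_n^-$ concerns the unsafe error, in which the mean-field criterion accepts a delay that the population cannot tolerate.

**Problem 3.1.** Decide whether $h_N\to h_\infty$, and find the size of $\kappa_n^\pm$.

### 3.2. Solution to Problem 3.1

The following estimate measures the effect of a small increase of the delay. It is a version of the small-time Gramian estimate of Seidman [8].

**Lemma 3.2.** *Let $A_0$ be an $r\times r$ matrix and $H>0$. There is $c>0$ such that, for every $\Pi\ge0$ and every interval $\mathcal I\subset[0,H+1]$ of length $\delta\le1$,*

$$
\int_{\mathcal I}e^{A_0't}\Pi e^{A_0t}dt\ \ge\ c\,\delta^{2r-1}\int_0^He^{A_0't}\Pi e^{A_0t}dt .
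$$

*Proof.* See Appendix B. ∎

The next two theorems are the main results.

**Theorem 3.3.** *Under Assumption 2.1, $h_\infty>0$ and $h_N\to h_\infty$. If $h_\infty<\infty$, then for all sufficiently large $N$:*

*(1) $h_N-h_\infty\lesssim N^{-1/(2n-1)}$;*

*(2) $h_\infty-h_N\lesssim N^{-1/(n2^{n+2})}$.*

*Proof.* Positivity follows from Theorem 2.3. Assertions (1) and (2) are proved in Appendices C and D, and they give convergence when $h_\infty<\infty$.

Let $h_\infty=\infty$, and suppose that $h_N\le H<\infty$ along a subsequence. Certificates of trace one for $G_{N,H}$ then satisfy $P_N\le F_H(P_N)+N^{-1}\hat F_H(I)$. By upper semicontinuity, any limit point is a certificate for $F_H$, which is impossible. ∎

**Theorem 3.4.** *The following systems exist, and they satisfy Assumption 2.1 with $h_\infty=1$.*

*(1) For every $n\ge1$, a system of dimension $n$ with*

$$
h_N=1+(N-1)^{-1/(2n-1)}\qquad\text{for all }N\ge2 .
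$$

*(2) For every $k\ge1$, a system of dimension $n=3k+2$, with $\bar A=0$, $\bar B=\bar D=0$ and one nonzero entry in $\bar C$, such that*

$$
1-h_N\gtrsim N^{-1/((2k+1)8^k)}\qquad\text{for all sufficiently large }N.
$$

*Proof.* See Section 4 and Appendix E. ∎

**Corollary 3.5.** *We have $\kappa_n^+=2n-1$ for $n\ge1$, and $n2^{n-6}\le\kappa_n^-\le n2^{n+2}$ for $n\ge5$.*

*Proof.* Only the lower bound on $\kappa_n^-$ needs comment. Take $k=\lfloor(n-2)/3\rfloor$ and add at most two uncoupled, stable, noise-free coordinates. This changes no margin, and $(2k+1)8^k\ge\frac n3\,2^{n-4}$. ∎

## 4. Examples

Fix $r\ge1$ and put $\gamma=\sqrt{2r-1}$. Identify $\mathbb R^r$ with the polynomials of degree less than $r$ through the basis $t,t^2,\dots,t^{r-1},(1-t)^{r-1}$. Let $A_1$ be the matrix of differentiation. The last coordinate of a polynomial is its value at $0$, so $t\mapsto e_r'e^{A_1t}\zeta$ is the polynomial with coordinates $\zeta$. Hence

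$$
O_h=\gamma^2\int_0^he^{A_1't}e_re_r'e^{A_1t}dt
$$

is positive definite for $h>0$, and

$$
\rho_h:=e_r'O_he_r=1+(h-1)^{2r-1}. \tag{4.1}
$$

**Example 4.1.** Take $n=m=r$, $A=A_1$, $B=I$, $C=-\bar C=\gamma e_re_r'$, and let all other matrices be zero. Then $\hat F_h=0$. Also $F_0=0$, because the state can be steered to zero arbitrarily fast. Thus $F_h(P)=P_{rr}O_h$.

A certificate for $G_{N,h}$ therefore exists exactly when $(1-1/N)\rho_h\ge1$, and $O_h$ is then one. By (4.1), this proves Theorem 3.4(1).

**Example 4.2.** Let $r=k+1$. The state consists of $\zeta\in\mathbb R^r$ and the scalars $z_1,\dots,z_k,s_0,\dots,s_k$. The delayed input is $v=(a,b)\in\mathbb R^r\times\mathbb R^r$. Write $\beta=A_1\zeta+b$. The matrices $A,B,C,D$ are given by the following table, where $1\le i\le k$.

| coordinate | entry of $Ax+Bv$ | entry of $Cx+Dv$ |
|---|---|---|
| $\zeta_i$ | $\beta_i$ | $a_i$ |
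| $\zeta_r$ | $\beta_r$ | $\gamma\zeta_r+a_r$ |
| $z_i$ | $a_i$ | $z_i+s_i-\beta_i$ |
| $s_0$ | $-s_0/2$ | $\zeta_1$ |
| $s_i$ | $-s_i/2-\zeta_{i+1}+a_i$ | $s_i+\zeta_{i+1}$ |

There is a single mean-field term: the mean of $s_0$ is added to the diffusion coefficient of $\zeta_r$. The pair $(A,B)=(\hat A,\hat B)$ is stabilizable, since $\zeta$ and $z$ are directly actuated and the $s_i$ are stable.

Appendix E proves Theorem 3.4(2) for this system. In the certificate constructed there, $s_0$ has weight of order $1/N$. Passing from $s_{i-1}$ to $z_i$ takes a fourth root of the weight, and passing from $z_i$ to $s_i$ takes a square root. The flatness of (4.1) at $h=1$ supplies a last root of order $2k+1$.

For $n=5,8,11$, the number $\kappa=(2k+1)8^k$ equals $24$, $320$ and $3584$. For small $\delta>0$, the mean-field system is stabilizable at delay $1-\delta$. Yet no controller stabilizes a population of size $N_0\le N\le c\delta^{-\kappa}$, where $N_0$ and $c>0$ do not depend on $\delta$.

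## 5. Conclusion

For a mean-field system that is stabilizable without delay, the delay margins of the finite populations converge to the mean-field margin. When that margin is finite, no power of $N$ bounds the error in all dimensions. The worst-case exponents are $\kappa_n^+=2n-1$ and, for $n\ge5$, $\kappa_n^-$ of order $n2^n$. Our two bounds on $\kappa_n^-$ differ by the factor $256$, and its exact value is left open.

## 6. Appendix

### 6.1. Appendix A: Proof of Theorem 2.3

**Step 1: a single plant.** Consider

$$
dx=(Ax+Bv)\,dt+\sum_{\nu=1}^d\sigma_\nu\,dw_\nu,\qquad \sigma_\nu=C_\nu x+D_\nu v,\qquad v(t)=u(t-h), \tag{6.1}
$$

with $(A,B)$ stabilizable. Define $F$ by (2.3), with the integrand summed over $\nu$. Put $\mathcal E(T)=\mathbb E\int_0^T\sum_\nu|\sigma_\nu|_P^2dt$.

*Suppose that $F$ has a certificate $P$.* Any deterministic solution on $[0,\tau]$ whose input vanishes before time $h$ can be continued by an $h$-trajectory. Hence

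$$
|x(0)|_P^2\le|x(0)|_{F(P)}^2\le\int_0^\tau\sum_\nu|C_\nu x+D_\nu v|_P^2dt+|x(\tau)|_{F(P)}^2. \tag{6.2}
$$

Take a deterministic $x_0$ with $Px_0\ne0$, zero initial input, and any admissible control. Martingale representation gives

$$
v(t)=\mathbb Ev(t)+\sum_\nu\int_0^t\psi_\nu(t,s)\,dw_\nu(s),\qquad \psi_\nu(t,s)=0\ \text{ for } t<s+h .
$$

Let $\phi_\nu(\cdot,s)$ solve $\dot\phi=A\phi+B\psi_\nu(\cdot,s)$ with $\phi_\nu(s,s)=\sigma_\nu(s)$. Variation of constants and the stochastic Fubini theorem give

$$
x(t)=\mathbb Ex(t)+\sum_\nu\int_0^t\phi_\nu(t,s)\,dw_\nu(s).
$$

Apply (6.2) to $(\mathbb Ex,\mathbb Ev)$ on $[0,T]$, and to each $(\phi_\nu(\cdot,s),\psi_\nu(\cdot,s))$ on $[s,T]$. Integrate the latter inequalities in $s$, take expectations and add. By the Itô isometry,

$$
|x_0|_P^2+\mathcal E(T)\le\mathcal E(T)+\mathbb E|x(T)|_{F(P)}^2 .
$$

Since $\mathcal E(T)<\infty$, the second moment does not tend to zero.

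*Suppose that $F$ has no certificate.* The sequence $P_0=0$, $P_{j+1}=F(P_j)+I$ increases. It is bounded, since otherwise a limit point of $P_j/\operatorname{tr}P_j$ would be a certificate. So $P_{j+1}-P_j<I$ for some $j$, and $P=P_j$ satisfies $0\le F(P)<P$.

Add $\eta(|x|^2+|v|^2)$ to the integrand of the deterministic delay-free problem. The resulting regular problem has a stabilizing optimal gain $K$, and its value decreases to $F_0(P)$ as $\eta\downarrow0$. Put $\Phi(t)=e^{At}$ and $\Psi(t)=0$ for $t<h$. Put $\Phi(t)=e^{(A+BK)(t-h)}e^{Ah}$ and $\Psi(t)=K\Phi(t)$ for $t\ge h$. For small $\eta$ there is $\lambda<1$ with

$$
\sum_\nu\int_0^\infty|(C_\nu\Phi+D_\nu\Psi)\xi|_P^2dt\le\lambda|\xi|_P^2\qquad\text{for all }\xi .
$$

Let $(x^0,v^0)$ be the noise-free response to the initial data, with $v^0=Kx^0$ after time $h$. Define the closed loop by the linear Volterra equation

$$
\begin{pmatrix}x\\v\end{pmatrix}(t)=\begin{pmatrix}x^0\\v^0\end{pmatrix}(t)+\sum_\nu\int_0^t\begin{pmatrix}\Phi\\ \Psi\end{pmatrix}(t-s)\,\sigma_\nu(s)\,dw_\nu(s).
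$$

Its solution satisfies (6.1), and $v(t)$ is $\mathcal F_{t-h}$-measurable for $t\ge h$. The isometry gives $\mathcal E(T)\le c+\lambda\mathcal E(T)$ with $c$ independent of $T$, so $\mathcal E(\infty)<\infty$. Since $P>0$ and $\Phi$ decays, $\mathbb E|x(t)|^2\to0$. The same proof works when a deterministic $L^2$ function is added to $\sigma_\nu$.

**Step 2: $N=\infty$.** Suppose that (2.1) is stabilizable, and let $x_0=\pm\xi$ with equal probabilities. Half the difference of the two conditional solutions solves (6.1) with $d=1$ and initial state $\xi$. It tends to zero in mean square. Its expectation shows that $(A,B)$ is stabilizable, and the expectation of (2.1) shows the same for $(\hat A,\hat B)$. By Step 1, $F_h$ has no certificate.

Conversely, suppose that $F_h$ has no certificate. Choose a deterministic $L^2$ solution of $\dot{\bar x}=\hat A\bar x+\hat B\bar v$ with $\bar x(0)=\mathbb Ex_0$ and the prescribed initial input. Apply Step 1 with initial state $x_0-\mathbb Ex_0$, zero initial input, and the extra diffusion term $\hat C\bar x+\hat D\bar v$. The resulting pair has mean zero. Adding $(\bar x,\bar v)$ to it gives a solution of (2.1) that tends to zero.

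**Step 3: $N<\infty$.** System (2.2) has the form (6.1). Its map $\mathbf F$ depends only on the diagonal blocks of its argument, and it commutes with permutations of the agents. Let $J$ be the $N\times N$ matrix with all entries $1/N$. An orthogonal diagonalization of $J$ decouples the deterministic problem. This shows that its drift pair is stabilizable and that

$$
\mathbf F(I\otimes P)=(I-J)\otimes F_h(P)+J\otimes\hat F_h(P).
$$

Every diagonal block of this matrix equals $G_{N,h}(P)$.

Let $\mathbf P$ be a certificate for $\mathbf F$. By superadditivity, so is its average over permutations. The common diagonal block $P\neq0$ of that average then satisfies $P\le G_{N,h}(P)$.

Conversely, let $P$ be a certificate for $G_{N,h}$. The diagonal blocks of $\mathbf P=\mathbf F(I\otimes P)$ dominate $P$, so $\mathbf F(\mathbf P)\ge\mathbf F(I\otimes P)=\mathbf P\neq0$.

**Step 4: the interval.** A certificate remains one when $h$ increases. By (2.5) and upper semicontinuity, a limit point of certificates of trace one at delays decreasing to $h$ is a certificate at $h$. So the delays with a certificate form the set $[h_N,\infty)$. ∎

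### 6.2. Appendix B: Proof of Lemma 3.2

Let $\mathcal I=[t_0,t_0+\delta]$, and let $f$ be a component of $\Pi^{1/2}e^{A_0t}\xi$. It solves the scalar equation $f^{(r)}+\sum_{j<r}c_jf^{(j)}=0$ given by the characteristic polynomial of $A_0$. The function $g(\tau)=f(t_0+\delta\tau)$ solves the same equation with coefficients $c_j\delta^{r-j}$.

For this last equation, $\int_0^1g^2$ is a positive definite form in the initial data, and it depends continuously on $\delta\in[0,1]$. Hence, uniformly in $\delta$ and $t_0$,

$$
\int_{\mathcal I}f^2=\delta\int_0^1g^2\ge c\,\delta\sum_{j<r}\delta^{2j}f^{(j)}(t_0)^2\ge c'\delta^{2r-1}\int_0^Hf^2 .
$$

Summing over the components proves the lemma. ∎

### 6.3. Appendix C: Proof of Theorem 3.3(1)

Put $H=h_\infty$. Choose a certificate $P$ for $F_H$ of least rank $r$, and write $P=L'L$ with $L:\mathbb R^n\to\mathbb R^r$ onto. We show that extra delay creates slack in some direction, and then spread this slack over all of $\mathbb R^r$.

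**Step 1: slack.** Let

$$
\Sigma=(F_H(P)-P)+(F_H(P)-F_0(P)).
$$

Both summands are positive semidefinite. Define $S\geq0$ by $a'Sa=\min\{x'\Sigma x:Lx=a\}$, so that $\Sigma\ge L'SL$.

We claim that $S\ne0$. Otherwise every $x$ can be written as $x_1+x_2$ with $\Sigma x_1=0$ and $Px_2=0$. Then $F_0(P)x_1=Px_1$, so

$$
x'(F_0(P)-P)x=x_2'F_0(P)x_2\ge0 .
$$

Thus $P$ would be a certificate for $F_0$, contrary to Assumption 2.1.

For $0<\delta\leq1$, put $\theta=c\delta^{2n-1}$, where $c\le1$ comes from Lemma 3.2. By (2.5),

$$
F_{H+\delta}(P)\ge F_H(P)+\theta\,(F_H(P)-F_0(P))\ge L'(I+\theta S)L. \tag{6.3}
$$

**Step 2: linearization.** Let $\mathcal G$ be the closure in $\mathbb R^r\times L^2(0,\infty;\mathbb R^r)$ of the space of pairs $(Lx(0),L(Cx+Dv))$ arising from $H$-trajectories. Since $P$ is a certificate, $|a|\le\|g\|$ for $(a,g)\in\mathcal G$.

Let $Ya$ be the element $g$ of least norm with $(a,g)\in\mathcal G$. The map $Y$ is linear. For every $(a,g)\in\mathcal G$, the difference $g-Ya$ is orthogonal to the range of $Y$.

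For an $r\times r$ matrix $X\geq0$, define $\mathcal K(X)$ by $a'\mathcal K(X)a=\int_0^\infty|Ya|_X^2dt$. If $Lx=a$, then $\|Ya\|^2\le x'F_H(P)x$. Therefore

$$
0\le\mathcal K(I)-I\le S. \tag{6.4}
$$

For a small fixed $\mu\in(0,1/2]$, the series $X=\sum_{j\ge0}\mu^{j+1}\mathcal K^j(S)$ converges, and

$$
S+\mathcal K(X)=X/\mu\ge2X. \tag{6.5}
$$

**Step 3: $X>0$.** Let $\pi$ be the projection onto $\ker X$. We have $\pi\ne I$, since $S\ne0$. For $\xi\in\ker X$, (6.4) and (6.5) give $\mathcal K(I)\xi=\xi$ and $\pi Y\xi=Y\xi$. Take $(a,g)\in\mathcal G$ and $\xi=\pi a$. Then

$$
|\xi|^2=\xi'\mathcal K(I)a=\langle Y\xi,g\rangle=\langle Y\xi,\pi g\rangle\le|\xi|\,\|\pi g\| .
$$

Hence $L'\pi L\le F_H(L'\pi L)$. Minimality of the rank forces $\pi=0$.

**Step 4: conclusion.** For $(a,g)\in\mathcal G$, write $g=Ya+g_0$. Then

$$
\begin{aligned}
\int_0^\infty|g|^2_{I+\theta X}\,dt&\ge|a|^2+\theta\,a'\mathcal K(X)a+\|g_0\|^2+2\theta\langle XYa,g_0\rangle\\
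&\ge|a|^2+\theta\,a'\mathcal K(X)a-\theta^2\|XYa\|^2 .
\end{aligned}
$$

So $F_H(P+\theta L'XL)\ge L'(I+\theta\mathcal K(X)-c_1\theta^2I)L$ for a constant $c_1$.

Put $P_\theta=L'(2I+\theta X)L$. Superadditivity, (6.3), (6.5) and $X>0$ give, for some $c_2>0$ and all small $\theta$,

$$
F_{H+\delta}(P_\theta)\ge L'(2I+2\theta X-c_1\theta^2I)L\ge(1+c_2\theta)P_\theta .
$$

For large $N$, choose $\delta$ so that $c_2\theta=1/(N-1)$. Then $P_\theta$ is a certificate for $G_{N,H+\delta}$, and $\delta\lesssim N^{-1/(2n-1)}$. ∎

### 6.4. Appendix D: Proof of Theorem 3.3(2)

Put $H=h_\infty$ and suppose that $h_N<H$. Let $\delta=\min(1,H-h_N)$ and $h=H-\delta$. Take a certificate $P$ for $G_{N,h}$ with $\operatorname{tr}P=1$, and put $Z=F_0(P)$.

With $\epsilon=(1+\|\hat F_H(I)\|)/N$, we have $P\le F_h(P)+\epsilon I$. Write $M,\Pi$ for $M(P,Z),\Pi(P,Z)$, and set

$$
\Lambda=\int_0^he^{A't}\Pi e^{At}dt,\qquad \Delta=\int_h^He^{A't}\Pi e^{At}dt,\qquad S=Z+\Lambda+\epsilon I-P. \tag{6.6}
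$$

The matrices $P,Z,M,\Pi,\Lambda,\Delta,S$ are positive semidefinite and bounded uniformly in $N$.

It suffices to prove $1\lesssim\epsilon^{2^{-n}}\delta^{-4n}$, so we may assume that the right side is at most $1$. Call a pair of subspaces $(W,U)$ of $\mathbb R^n$ *invariant* if $W\subset U$, $AW\subset W$ and $CW\subset W$. Put

$$
\eta(W,U)=\epsilon^{\,2^{-\dim U}}\,\delta^{-4\dim W}\in[\epsilon,1].
$$

We construct a strictly increasing chain of invariant pairs, depending only on the system, along which

$$
\|\Pi\|_W+\|Z\pi_U\|\lesssim\eta(W,U). \tag{6.7}
$$

The chain starts at $(0,0)$ and reaches $(\mathbb R^n,\mathbb R^n)$ within $2n$ steps. At its end, (6.6) and (6.7) give $1=\operatorname{tr}P\lesssim\epsilon^{2^{-n}}\delta^{-4n}$, as required.

Suppose that (6.7) holds for an invariant pair with $W\ne\mathbb R^n$, and write $\eta=\eta(W,U)$. Invariance of $W$ and (6.6) give

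$$
\|\Lambda\|_W+\|P\|_W+\|S\|_W\lesssim\eta. \tag{6.8}
$$

The induction step has three parts:

- Duality produces a larger pair $(W_1,U_1)$.
- The estimate of $\Pi$ on $W_1$ costs only a power of $\delta$.
- The estimate of $Z$ on $U_1$ costs a square root, which is needed only if $U_1\ne U$.

**Step 1: the next pair.** Let $\mathcal L$ be the space of symmetric pairs $(\tilde P,\tilde Z)$ with $\tilde PW=0$ and $\tilde ZU=0$. Let

$$
\mathcal N=\{(x,v):\ x\in U,\ Ax+Bv\in U,\ Cx+Dv\in W\}.
$$

For pairs in $\mathcal L$, we have $M(\tilde P,\tilde Z)\mathcal N=0$, and $T_t(\tilde P,\tilde Z)W=0$ for every $t$.

No pair in $\mathcal L$ has both $\tilde P$ and $T_H(\tilde P,\tilde Z)$ positive definite on $W^\perp$ and $M(\tilde P,\tilde Z)$ positive definite on $\mathcal N^\perp$. Indeed, such a pair would have $\tilde Z\le F_0(\tilde P)$, and $T_t(\tilde P,\tilde Z)\ge0$ for some $t<H$. Then $\tilde P$ would be a certificate for $F_t$.

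By separation, there are $\Omega,\Xi\ge0$ with ranges in $W^\perp$ and $\Gamma\ge0$ with range in $\mathcal N^\perp$, not all zero, such that

$$
\ell(\tilde P,\tilde Z)=\langle\Omega,\tilde P\rangle+\langle\Gamma,M(\tilde P,\tilde Z)\rangle+\langle\Xi,T_H(\tilde P,\tilde Z)\rangle
$$

vanishes on $\mathcal L$. We fix these matrices independently of $N$. Put $X=\int_0^He^{At}\Xi e^{A't}dt$ and $\Gamma_1=\Gamma+\operatorname{diag}(X,0)$. Then

$$
\ell(\tilde P,\tilde Z)=\langle\Omega,\tilde P\rangle+\langle\Gamma_1,M(\tilde P,\tilde Z)\rangle+\langle\Xi,\tilde Z-\tilde P\rangle. \tag{6.9}
$$

Define

$$
\mathcal R=\operatorname{ran}\Gamma_1,\qquad V=W+\operatorname{ran}\Xi,\qquad W_1=W+\operatorname{ran}X,
$$

$$
U_1=U+\operatorname{span}\{x,\ Ax+Bv:\ (x,v)\in\mathcal R\}.
$$

The coefficient of $\tilde P$ in (6.9) is $\Theta=\Omega+[C\ \ D]\,\Gamma_1[C\ \ D]'-\Xi$. Its compression to $W^\perp$ vanishes. Testing it on $V^\perp$ shows that the ranges of its first two terms lie in $V$. Hence

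$$
\operatorname{ran}\Omega\subset V,\qquad\operatorname{ran}\Theta\subset V,\qquad Cx+Dv\in V\ \text{ for }(x,v)\in\mathcal R. \tag{6.10}
$$

The range of $X$ is the smallest $A$-invariant subspace containing $\operatorname{ran}\Xi$, and $\operatorname{ran}X\times\{0\}\subset\mathcal R$. It follows that $V\subset W_1$ and that $(W_1,U_1)$ is invariant.

The new pair is strictly larger. If $W_1=W$, then $\Xi=0$, $V=W$ and $\Omega=0$, so $\Gamma\ne0$. If also $U_1=U$, then (6.10) gives $\operatorname{ran}\Gamma\subset\mathcal N$, a contradiction.

**Step 2: the estimate on $W_1$.** Let $r=\dim W_1-\dim W$ and

$$
\alpha=\|\Pi\|_{W_1}+\|S\|_V+\langle\Gamma,M\rangle .
$$

We first show that $\delta^{2r}\|\Pi\|_{W_1}\lesssim\eta+\langle\Xi,\Delta\rangle$. This is clear if $r=0$. Otherwise let $\pi$ project onto $W_1\cap W^\perp$. On this $r$-dimensional space, $\pi e^{At}$ is the exponential of the compression of $tA$, and $\pi X\pi$ is positive definite. Lemma 3.2 and $\|\Pi\|_W\lesssim\eta$ therefore give

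$$
\begin{aligned}
\delta^{2r}\|\Pi\|_{W_1}&\lesssim\eta+\delta^{2r}\langle\pi X\pi,\Pi\rangle\\
&\lesssim\eta+\int_h^H\langle\pi e^{At}\Xi e^{A't}\pi,\Pi\rangle\,dt\ \lesssim\ \eta+\langle\Xi,\Delta\rangle .
\end{aligned}
$$

Also $\|S\|_V\lesssim\eta+\langle\Xi,S\rangle$, and $T_H(P,Z)=S+\Delta-\epsilon I$. Hence

$$
\delta^{2r}\alpha\lesssim\eta+|\ell(P,Z)| .
$$

We now bound $\ell(P,Z)$. The functional $\ell(0,\tilde Z)$ vanishes when $\tilde Z\pi_U=0$, so $|\ell(0,Z)|\lesssim\eta$. The matrix $\Theta$ has range in $V$ and zero compression to $W^\perp$, so $|\ell(P,0)|\lesssim\|\pi_WP\pi_V\|$. By (6.6), (6.8) and $W\subset U$,

$$
\|\pi_WP\pi_V\|\le\|Z\pi_U\|+\epsilon+\sqrt{\|\Lambda\|_W\|\Lambda\|_V}+\sqrt{\|S\|_W\|S\|_V}\lesssim\eta+\sqrt{\eta\alpha}.
$$

Thus $\delta^{2r}\alpha\lesssim\eta+\sqrt{\eta\alpha}$, which yields

$$
\alpha\lesssim\eta\,\delta^{-4r}=\eta(W_1,U)=:\eta_1. \tag{6.11}
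$$

If $U_1=U$, this proves (6.7) for the new pair.

**Step 3: the estimate on $U_1$.** Consider the linear map on symmetric pairs

$$
\mathcal D(\tilde P,\tilde Z)=\big(\tilde P\pi_W,\ \tilde Z\pi_U,\ (\tilde P-\tilde Z)\pi_V,\ M(\tilde P,\tilde Z)\pi_{\mathcal R}\big).
$$

We have $\|M\|_{\mathcal R}\lesssim\langle\Gamma_1,M\rangle\lesssim\alpha$ and $P-Z=\Lambda-S+\epsilon I$. Positivity and boundedness, together with (6.7), (6.8) and (6.11), give

$$
\|\mathcal D(P,Z)\|\lesssim\sqrt{\eta_1}. \tag{6.12}
$$

We claim that $\mathcal D(\tilde P,\tilde Z)=0$ implies $\tilde ZU_1=0$.

By Assumption 2.1 and Appendix A, some feedback $u=Kx$ stabilizes the plant $(A,B,C,D)$ without delay. Put $A_K=A+BK$ and $C_K=C+DK$. The stochastic Lyapunov theorem gives $Q>0$ with

$$
A_K'Q+QA_K+C_K'QC_K=-I .
$$

Let $(x,v)\in\mathcal R$, $f=Ax+Bv$ and $y=Cx+Dv$. By (6.10), $\tilde Py=\tilde Zy$. Multiplying the second identity in (2.4) by $[I\ \ K']$ gives

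$$
C_K'\tilde Zy+A_K'\tilde Zx+\tilde Zf=0. \tag{6.13}
$$

Set $R=\tilde ZQ^{-1}\tilde Z\ge0$, $\xi=Q^{-1}\tilde Zx$ and $\chi=Q^{-1}\tilde Zy$. By (6.13), the quadratic form of $M(R,R)$ at $(x,v)$ equals

$$
|\chi|_Q^2+2\xi'\tilde Zf=|\chi-C_K\xi|_Q^2+|\xi|^2 .
$$

Since $(R,R)\in\mathcal L$, formula (6.9) gives $\langle\Omega,R\rangle+\langle\Gamma_1,M(R,R)\rangle=0$. Both terms are nonnegative, so $\xi=\chi=0$ throughout $\mathcal R$. Thus $\tilde Zx=\tilde Zy=0$, and (6.13) gives $\tilde Zf=0$. This proves the claim.

The linear map $(\tilde P,\tilde Z)\mapsto\tilde Z\pi_{U_1}$ therefore factors through $\mathcal D$. By (6.12), $\|Z\pi_{U_1}\|\lesssim\sqrt{\eta_1}$. If $U_1\ne U$, then $\eta_1\le\sqrt{\eta_1}\le\eta(W_1,U_1)$. Together with (6.11), this proves (6.7) for the new pair. ∎

### 6.5. Appendix E: Proof of Theorem 3.4(2)

Consider Example 4.2. Write $[\zeta_i],[z_i],[s_i]$ for the coordinate vectors of the state space.

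**Step 1: $h_\infty=1$.** The cost on $[0,1)$ alone shows that $O_1\oplus0$ is a certificate for $F_1$. Now let $0\le h<1$, $0\le P\le F_h(P)$ and $Z=F_0(P)$. We must show that $P=0$. We use the implication

$$
P(Cx+Dv)=0,\quad Z(Ax+Bv)=0\quad\Longrightarrow\quad Zx=0. \tag{6.14}
$$

To prove it, note that the form of $M(P,Z)\ge0$ vanishes at such a pair. By (2.4), $A'Zx=0$ and $B'Zx=0$. Stabilizability of $(A,B)$ then gives $Zx=0$.

The free trajectory from $[s_0]$ decays and has zero cost, so $P[s_0]=Z[s_0]=0$. Suppose inductively that $P[s_{i-1}]=Z[s_{i-1}]=0$, where $1\le i\le r$.

Take $x=[\zeta_i]$, and choose the input so that $\beta=0$, $a_1=\dots=a_k=0$ and $\gamma\zeta_r+a_r=0$. Both $Ax+Bv$ and $Cx+Dv$ are multiples of $[s_{i-1}]$. By (6.14), $Z[\zeta_i]=0$.

Let $i\le k$, and take $x=[z_i]$, $a=0$, $b=e_i$. Then $Ax+Bv=[\zeta_i]$ and $Cx+Dv=0$, so $Z[z_i]=0$. Since $A[z_i]=0$ and $C[z_i]=[z_i]$, we have $[z_i]'F_h(P)[z_i]=h\,[z_i]'P[z_i]$. As $h<1$, this gives $P[z_i]=0$.

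Next let $e=[s_i]$, so that $Ae=-e/2$ and $Ce=e+[z_i]$. With $\Pi=\Pi(P,Z)\ge0$, we have $e'\Pi e=e'(P-Z)e$. Hence

$$
0\le e'T_h(P,Z)e=-\exp(-h)\,e'\Pi e .
$$

So $\Pi e=0$ and $T_h(P,Z)e=0$, which give $Pe=Ze$. Moreover, $M(P,Z)$ annihilates $(e,0)$. The row of (2.4) belonging to the input $a_i$ reads

$$
[\zeta_i]'Pe+([z_i]+e)'Ze=0 .
$$

Since $Pe=Ze$ and $Z[\zeta_i]=Z[z_i]=0$, we get $e'Ze=0$. Thus $P[s_i]=Z[s_i]=0$, and the induction continues.

At its end, $Z=0$ and $P$ vanishes on all $[z_i]$ and $[s_i]$. Therefore $F_h(P)=p\,(O_h\oplus0)$ with $p=[\zeta_r]'P[\zeta_r]$. Now $p\le\rho_hp$ and $\rho_h<1$ give $p=0$, so $P=0$.

**Step 2: estimates along trajectories.** Let $h\in[1/2,1]$. Fix $\mu$ with $\mu O_{1/2}\ge4I$, and put $R=\mu O_h\geq4I$. Take any $h$-trajectory. For $1\le i\le k$, write $y_i=z_i+s_i-\dot\zeta_i$.

Integrating the derivative of $s_i^2$ gives

$$
\|s_i+\zeta_{i+1}\|^2=s_i(0)^2+\|\zeta_{i+1}\|^2+2\langle s_i,a_i\rangle. \tag{6.15}
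$$

Variation of constants gives $\|s_i\|\le|s_i(0)|+2\|\zeta_{i+1}\|+2\|a_i\|$, so

$$
\|s_i\|^2\le9\big(s_i(0)^2+\|\zeta_{i+1}\|^2+\|a_i\|^2\big). \tag{6.16}
$$

For $\omega>0$, let $\phi(t)=(1+\omega t)e^{-\omega t}$. Since $\phi(0)=1$ and $\dot\phi(0)=0$, integration by parts gives

$$
-z_i(0)=\langle\dot\phi,y_i-s_i\rangle-\langle\ddot\phi,\zeta_i\rangle+\langle\phi,a_i\rangle .
$$

Here $\|\phi\|^2=5/(4\omega)$, $\|\dot\phi\|^2=\omega/4$ and $\|\ddot\phi\|^2=\omega^3/4$. The Cauchy–Schwarz inequality yields

$$
\tfrac12\omega z_i(0)^2\le2\omega^2\big(\|y_i\|^2+\|s_i\|^2\big)+\omega^4\|\zeta_i\|^2+\|a_i\|^2. \tag{6.17}
$$

On $[0,1/2)$ the input vanishes, so $y_i(t)=z_i(0)+e^{-t/2}s_i(0)+O(|\zeta(0)|)$ there. The functions $1$ and $e^{-t/2}$ are linearly independent. Hence there is $c_1>0$, independent of $h$, with

$$
s_i(0)^2\le c_1\big(\|y_i\|^2+|\zeta(0)|_R^2\big). \tag{6.18}
$$

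Finally, on $[0,1/2)$ the $\zeta$-part of $\hat Cx+\hat Dv$ is $(\gamma\zeta_r(t)+e^{-t/2}s_0(0))e_r$. Here $\zeta_r(t)$ is a polynomial of degree less than $r$, and $e^{-t/2}$ is not. So there is $c_2>0$, independent of $h$, such that

$$
\hat F_h(P)\ge c_2[s_0][s_0]'\qquad\text{whenever }P\ge R\oplus0. \tag{6.19}
$$

**Step 3: the certificate.** Define positive numbers successively by

$$
q_0=\frac{c_2}N,\qquad 2\omega_i^4=q_{i-1},\qquad 4p_i=\omega_i,\qquad 40c_1q_i^2=p_i\qquad(1\le i\le k).
$$

Then $q_i\asymp N^{-8^{-i}}$. Put

$$
\tau=\frac{q_k}{6\mu\gamma^2},\qquad h=1-\tau^{1/(2k+1)},
$$

so that $\rho_h=1-\tau$. For large $N$ we have $h\ge1/2$ and, for $1\le i\le k$,

$$
2\omega_i^2\le\min\Big(\frac{p_i}2,\,q_i^2\Big),\qquad q_i\le\frac1{36},\qquad\sum_{j=1}^kp_j\le2\tau,\qquad\min(\tau,q_i)\ge\frac1{N-1}. \tag{6.20}
$$

In the coordinates $(\zeta,z,s)$, let

$$
P=R\oplus\operatorname{diag}(p_1,\dots,p_k)\oplus\operatorname{diag}(q_0,\dots,q_k).
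$$

Let $\mathcal J=\int_0^\infty|Cx+Dv|_P^2dt$ be the cost of an $h$-trajectory. The block $R$ contributes $\rho_h|\zeta(0)|_R^2$ on $[0,h)$, and at least $4\sum_{i\le k}\|a_i\|^2$ afterwards. By telescoping,

$$
\mathcal J\ge\rho_h|\zeta(0)|_R^2+\tfrac12q_k\|\zeta_r\|^2+\sum_{i=1}^k\mathcal J_i,
$$

where

$$
\mathcal J_i=4\|a_i\|^2+p_i\|y_i\|^2+q_i\|s_i+\zeta_{i+1}\|^2+\tfrac12q_{i-1}\|\zeta_i\|^2-\tfrac12q_i\|\zeta_{i+1}\|^2 .
$$

Use (6.17) with $\omega=\omega_i$. Use also (6.15), with $2q_i\langle s_i,a_i\rangle\ge-q_i^2\|s_i\|^2-\|a_i\|^2$. In view of (6.20),

$$
\begin{aligned}
\mathcal J_i\ge{}&2p_iz_i(0)^2+q_is_i(0)^2+\tfrac12p_i\|y_i\|^2\\
&+\tfrac12q_i\|\zeta_{i+1}\|^2+2\|a_i\|^2-2q_i^2\|s_i\|^2 .
\end{aligned}
$$

By (6.16) and $q_i\le1/36$, the second line is at least $-18q_i^2s_i(0)^2$. By (6.18),

$$
\tfrac12p_i\|y_i\|^2\ge20q_i^2s_i(0)^2-\tfrac12p_i|\zeta(0)|_R^2 .
$$

The interval $[0,h)$ gives $\frac12q_k\|\zeta_r\|^2\ge3\tau|\zeta(0)|_R^2$. Adding these estimates, we obtain

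$$
\mathcal J\ge(1+\tau)|\zeta(0)|_R^2+\sum_{i=1}^k\Big(2p_iz_i(0)^2+(1+2q_i)\,q_is_i(0)^2\Big).
$$

By the last inequality in (6.20), this implies

$$
(1-1/N)F_h(P)\ge P-q_0[s_0][s_0]' .
$$

By (6.19), $\hat F_h(P)/N\ge q_0[s_0][s_0]'$. Hence $P$ is a certificate for $G_{N,h}$, and Theorem 2.3 gives

$$
1-h_N\ge\tau^{1/(2k+1)}\asymp N^{-1/((2k+1)8^k)} .\qquad ∎
$$
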